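\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{setspace,amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}

\title{Shadow Prices without Remainders:\\ A Short Proof of Joint Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
We give a short proof of the joint central limit theorem of Lee and Maasoumi (2026) for a softly restricted M-estimator and its shadow price. On a fixed ball, the Karush--Kuhn--Tucker conditions reduce to an exact formula for the estimation error, with coefficients that do not involve the estimated multiplier. Existence, consistency and asymptotic normality are all read off this formula. The proof needs no preliminary rate of convergence and no implicit function theorem, and it covers a data-driven tolerance at no extra cost. We also correct a sign in the covariance.

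\noindent Keywords: constrained M-estimation; shadow prices; misspecified restrictions; slope functions.\\
\noindent JEL codes: C13, C61.
\end{abstract}

\section{Introduction}

A restriction suggested by economic theory can be imposed up to a tolerance, and the Lagrange multiplier then measures what the restriction costs in fit. \citet{LM2026}, henceforth LM, develop inference on this basis. Their central result, Theorem 3.2, says that the constrained estimator $\hat\theta$ and the multiplier $\hat\lambda$ are jointly asymptotically normal when the population multiplier $\lambda^*$ is positive. Their limit laws for individual shadow prices (ISP) and for a debiased estimator rest on it.

The usual proof expands the Karush--Kuhn--Tucker (KKT) system in $(\theta,\lambda)$. To justify the expansion, one shows that $\hat\theta$ is consistent, that the sample constraint binds, that $\hat\lambda$ is consistent, and that the remainder is negligible. The proof in LM takes these four facts as given. For a data-driven tolerance, LM add a profiling theory based on the implicit function theorem.

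We reverse the order: the system is solved first, exactly, and limits are taken afterwards. With $\xi_n$ the centered sample score and $c$ the population tolerance, the solutions at tolerance $t$ in a fixed ball are those of
\[
\binom{\theta-\theta^*}{\lambda-\lambda^*}=\Gamma_n(\theta)\binom{\xi_n}{t-c},\qquad\lambda>0,
\]
where the matrix $\Gamma_n(\theta)$ depends on neither $\lambda$ nor $t$. The right side is small uniformly over the ball. Hence a solution exists, every solution is consistent, and Slutsky's lemma gives the limit law. Of the four preliminary facts, only binding needs its own argument, which takes one sentence. Since $t$ is arbitrary, the profiling theory is not needed for these limit laws either.

Section 1.1 places the argument in the literature, Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. The whole proof of the main theorem is in Appendices A.1 and A.2.

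\subsection{Related literature}

\paragraph{Restricted maximum likelihood.}
The closest earlier work is \citet{AS1958}, which treats correctly specified equality restrictions. Eliminating the multiplier, and obtaining a solution from a fixed-point argument in $\theta$, are their ideas. Their reduction carries Taylor remainders controlled by third derivatives, and the limit law is derived in a second stage; \citet{Luo2016} write out an extension in detail. \citet{Crowder1984} covers non-i.i.d.\ data. \citet[Section 9]{NM1994} use mean-value expansions for an estimator already known to be consistent. In the correctly specified case the multiplier tends to zero, so the constraint gradient need not be expanded. We keep this convenience when $\lambda^*>0$ by absorbing the ridge penalty $\lambda^*h$ into the loss. \citet{Fukasawa2026} shortens the Aitchison--Silvey argument for the rate of a vanishing multiplier, taking root-$n$ consistency of the estimator as given.

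\paragraph{Stochastic programming and deterministic inversion.}
Limit laws under nonzero multipliers are not new. They belong to the theory of \citet{KR1993} and \citet{Shapiro1993}, which rests on sensitivity analysis of optimization problems and generalized equations; see \citet{Brunel2025} for convex problems. That theory covers nonsmooth cases that we do not. \citet{Kuchibhotla2018} obtains existence, rate and expansion together from the Banach fixed-point theorem, an economy that we share. Applied to the KKT system, his basic result requires control of the Jacobian on a ball in $(\theta,\lambda)$. Our formula needs no bound on $\lambda$, and it uses the Hessian of the constraint at one point only.

\paragraph{Slope functions.}
Writing an increment exactly as a continuous slope times the displacement is Carath\'eodory's form of differentiability \citep{AD1994}. The slope we use is the rank-one secant formula of \citet{Broyden1965}. Brouwer's theorem is combined with differentiability at a single point in \citet{Halkin1974}. Thus the ingredients are classical, and our contribution is to arrange them so that one identity carries the proof.

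\section{Theory framework}

Let $\phi_n(\theta)=n^{-1}\sum_{i=1}^n\phi(Z_i,\theta)$ be a sample loss on $\Theta\subset\mathbb R^p$, with expectation $\phi(\theta)$. Given restrictions $g:\Theta\to\mathbb R^q$ and a positive definite matrix $\Sigma$, put $h=g'\Sigma^{-1}g$. At tolerance $t$, the estimation problem is
\begin{equation}\label{eq:problem}
\min_{\theta\in\Theta}\ \phi_n(\theta)\quad\text{subject to}\quad h(\theta)\le t,
\end{equation}
and its KKT system is
\begin{equation}\label{eq:kkt}
\nabla\phi_n(\theta)+\lambda\nabla h(\theta)=0,\qquad h(\theta)\le t,\qquad \lambda\ge0,\qquad \lambda\{h(\theta)-t\}=0 .
\end{equation}
Primes denote transposes, norms are Euclidean or operator norms, and estimators are understood to be measurable. We abbreviate ``with probability approaching one'' to w.p.a.1.

\paragraph{Population quantities.}
Fix a tolerance $c$ in the active region. That is, there are an interior point $\theta^*$ of $\Theta$ and a number $\lambda^*>0$ with
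\[
\nabla\phi(\theta^*)+\lambda^*\nabla h(\theta^*)=0,\qquad h(\theta^*)=c .
\]
We use the notation of LM with the argument $c$ suppressed, and write $s$ for their recurring scalar:
\begin{gather*}
a=\nabla h(\theta^*),\qquad A=\nabla^2\phi(\theta^*)+\lambda^*\nabla^2h(\theta^*),\qquad s=a'A^{-1}a,\\
M=A^{-1}-A^{-1}aa'A^{-1}/s,\qquad B_\theta=-M,\qquad B_\lambda=-a'A^{-1}/s .
\end{gather*}
The centered score is
\[
\xi_n=\nabla\phi_n(\theta^*)-\nabla\phi(\theta^*)=\nabla\phi_n(\theta^*)+\lambda^*a .
\]

\paragraph{The estimator.}
LM identify the minimizer of \eqref{eq:problem} with the solution of \eqref{eq:kkt}, and in their Section 3.1 they take the local solution near $(\theta^*,\lambda^*)$. We treat every solution whose $\theta$-component lies in a fixed ball about $\theta^*$, and we prove that such solutions exist. Proposition~\ref{prop:global} says exactly when the conclusion holds for a global minimizer.

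\section{Asymptotic Theory}

We first put the KKT system in exact form, then state the limit theorem, and finally pass to the ISP and the debiased estimator.

\subsection{An exact form of the KKT system}

Let $\cN\subset\Theta$ be an open ball centered at $\theta^*$.

\begin{assumption}[Smoothness]\label{as:smooth}
On $\cN$, the functions $\phi_n$ and $\phi$ are twice differentiable and $g$ is continuously differentiable. The gradient $\nabla h$ is differentiable at $\theta^*$.
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
The matrix $A$ is nonsingular and $s\ne0$.
\end{assumption}

\begin{assumption}[Limit laws]\label{as:limit}
Uniformly on $\cN$, $\nabla\phi_n\pto\nabla\phi$ and $\nabla^2\phi_n\pto\nabla^2\phi$. Moreover, $\sqrt n\,\xi_n\dto N(0,\Sigma_\psi)$.
\end{assumption}

These conditions ask no more than LM do. Assumption~\ref{as:smooth} follows from their Assumptions 3.4--3.6 and the existence of $\nabla^2h(\theta^*)$, without which $A$ is undefined. Assumption~\ref{as:nondeg} is needed to write down their covariance matrix, and they impose it, with $s>0$, at the start of their Appendix A.4. Assumption~\ref{as:limit} is part of their Assumption 3.6. The central limit theorem is printed there for the uncentered score, whose mean $-\lambda^*a$ is not zero; their proof centers it, as we do. We make no separate use of convexity, Slater's condition or the rank condition on $g$.

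\begin{lemma}[Exact form]\label{lem:exact}
Under Assumptions~\ref{as:smooth}--\ref{as:limit}, there are a nonrandom closed ball $\cU\subset\cN$ of radius $r>0$ centered at $\theta^*$, and random matrix functions $\Gamma_n$ on $\cU$, with the following properties.
\begin{enumerate}
\item[(i)] W.p.a.1, $\Gamma_n$ is continuous and, for all $\theta\in\cU$ and $\lambda,t\in\mathbb R$, the system \eqref{eq:kkt} is equivalent to
\begin{equation}\label{eq:exact}
\binom{\theta-\theta^*}{\lambda-\lambda^*}=\Gamma_n(\theta)\binom{\xi_n}{t-c},\qquad\lambda>0 .
\end{equation}
\item[(ii)] Uniformly on $\cU$, $\Gamma_n\pto\Gamma$, where $\Gamma$ is nonrandom and continuous, and
\[
\Gamma(\theta^*)=\begin{pmatrix}B_\theta&A^{-1}a/s\\ B_\lambda&-1/s\end{pmatrix}.
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} See Appendix~\ref{pf:exact}.

\subsection{Joint limit of the estimator and the shadow price}

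Theorem 3.2 of LM is the case $c_n=c$ of the next result.

\begin{theorem}[Joint asymptotic normality]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:limit} hold, and let $c_n\pto c$ be any sequence of tolerances, possibly chosen from the data. W.p.a.1, the system \eqref{eq:kkt} with $t=c_n$ has a solution with $\theta\in\cU$. Any $(\hat\theta,\hat\lambda)$ that is such a solution w.p.a.1 is consistent for $(\theta^*,\lambda^*)$ and satisfies
\begin{equation}\label{eq:linear}
\binom{\hat\theta-\theta^*}{\hat\lambda-\lambda^*}=\{\Gamma(\theta^*)+o_p(1)\}\binom{\xi_n}{c_n-c}.
\end{equation}
In particular, if $c_n-c=o_p(n^{-1/2})$, then
\begin{equation}\label{eq:clt}
\sqrt n\binom{\hat\theta-\theta^*}{\hat\lambda-\lambda^*}\dto N(0,V),\qquad V=\begin{pmatrix}V_1&V_2\\V_2'&V_3\end{pmatrix},
\end{equation}
where
\begin{align*}
V_1&=B_\theta\Sigma_\psi B_\theta'=M\Sigma_\psi M',\\
V_2&=B_\theta\Sigma_\psi B_\lambda'=M\Sigma_\psi A^{-1}a/s,\\
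V_3&=B_\lambda\Sigma_\psi B_\lambda'=a'A^{-1}\Sigma_\psi A^{-1}a/s^2 .
\end{align*}
\end{theorem}

\noindent\textbf{Proof.} See Appendix~\ref{pf:main}.

\begin{remark}[The sign of $V_2$]
LM also have $V_2=B_\theta\Sigma_\psi B_\lambda'$, but they expand this product with a leading minus sign. The two minus signs in fact cancel. As a check, take $p=2$, $\phi(z,\theta)=\|z-\theta\|^2/2$, $h(\theta)=\|\theta\|^2$ and $c=1$. Let the $Z_i$ be i.i.d.\ normal with mean $(2,0)'$ and covariance $\rho$ between the coordinates. W.p.a.1, $\hat\theta=\bar Z/\|\bar Z\|$ and $\hat\lambda=(\|\bar Z\|-1)/2$, so $\hat\theta_2$ and $\hat\lambda$ have asymptotic covariance $\rho/4$. This agrees with $M\Sigma_\psi A^{-1}a/s=(0,\rho/4)'$.
\end{remark}

The next statement is not used in the proof of the theorem. It relates the theorem to global minimization.

\begin{proposition}[Global minimizers]\label{prop:global}
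Under Assumptions~\ref{as:smooth}--\ref{as:limit}, let $\hat\theta$ be a global minimizer of \eqref{eq:problem} with $t=c$. Then $\hat\theta$ and its multiplier satisfy \eqref{eq:clt} if and only if $\hat\theta\in\cU$ w.p.a.1. Each of the following conditions ensures this:
\begin{enumerate}
\item[(a)] the KKT system determines the estimator, as LM take it to do, so that every solution of \eqref{eq:kkt} has $\theta=\hat\theta$;
\item[(b)] $\Theta$, $\phi_n$ and $h$ are convex, as in least squares with linear restrictions;
\item[(c)] the set $F=\{\theta\in\Theta:h(\theta)\le c\}$ is compact, $\phi$ is continuous on $F$ with unique minimizer $\theta^*$, and $\sup_F|\phi_n-\phi|\pto0$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.} See Appendix~\ref{pf:global}.

\begin{remark}[A global claim needs a global condition]
Take $g(\theta)=\theta\in\mathbb R$, $\Sigma=1$, $c=1$ and $\phi(z,\theta)=(\theta^2-2)^2+z\theta$, with standard normal data. The assumptions listed in LM's theorem, with the score centered, hold at both $\theta^*=1$ and $\theta^*=-1$, with $\lambda^*=2$. Since $\phi_n(\theta)-\phi_n(-\theta)=2\bar Z\theta$, a global minimizer satisfies $\bar Z\hat\theta\le0$, and so converges to neither point. Theorem~\ref{thm:main} applies to the local solution near each.
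\end{remark}

\subsection{Individual shadow prices and debiasing}

The ISP vector is $ISP(\theta,\lambda)=2\lambda S(\theta)\Sigma^{-1}g(\theta)$, where $S(\theta)$ is the diagonal matrix of the signs of the $g_j(\theta)$. Let $G$ be the Jacobian of $g$. The following corollary contains Theorem 3.4 of LM.

\begin{corollary}[ISP]\label{cor:isp}
Under the conditions for \eqref{eq:clt}, suppose that no $g_j(\theta^*)$ is zero. Then
\[
\sqrt n\{ISP(\hat\theta,\hat\lambda)-ISP(\theta^*,\lambda^*)\}\dto N(0,JVJ'),
\]
where $J=2S(\theta^*)\Sigma^{-1}\bigl(\lambda^*G(\theta^*),\ g(\theta^*)\bigr)$.
\end{corollary}

\noindent\textbf{Proof.} See Appendix~\ref{pf:cor}.

\medskip
Let $\theta^0$ and $\tilde\theta$ be the unconstrained target and estimator. Put
\[
d=\{\nabla^2\phi(\theta^0)\}^{-1}\nabla h(\theta^0),\qquad \hat d=\{\nabla^2\phi_n(\tilde\theta)\}^{-1}\nabla h(\tilde\theta).
\]
The debiased estimator of LM is $\hat\theta_{\rm db}=\hat\theta+\hat\lambda\hat d$, where $c_n$ is their selected tolerance and $c$ is its limit.

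\begin{corollary}[Debiasing]\label{cor:db}
Under the conditions for \eqref{eq:clt}, suppose that $\theta^*-\theta^0+\lambda^*d=0$ and that $\sqrt n(\xi_n,\hat d-d)\dto(\xi,\zeta)$, a centered normal vector. Then
\[
\sqrt n(\hat\theta_{\rm db}-\theta^0)\dto(B_\theta+dB_\lambda)\xi+\lambda^*\zeta .
\]
\end{corollary}

\noindent\textbf{Proof.} See Appendix~\ref{pf:cor}.

\medskip
This makes explicit the limit in Theorem 3.7 of LM. The first hypothesis is restrictive, but it is theirs: their Assumption 3.11 requires this vector to be $o(n^{-1/2})$, and at a fixed $c$ it does not depend on $n$. The second hypothesis is not in their list. They use it when they apply the delta method to the estimated Hessian and gradient, and their variance is defined through it.

\section{Conclusion}

Near an active constraint, the sample KKT system can be solved exactly for the estimation error, with coefficients that depend on $\theta$ alone. Boundedness of these coefficients gives consistency, and their continuity gives existence and the normal limit. The tolerance enters only through the term $t-c$, so \eqref{eq:linear} also shows how its sampling error affects the estimator when that error is not negligible.

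\appendix
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:exact}}\label{pf:exact}

Write $\Delta=\theta-\theta^*$ and $\delta=\lambda-\lambda^*$.

\paragraph{Step 1: Slopes.}
For a continuous map $f$ on $\cN$ that is differentiable at $\theta^*$ with Jacobian $J_f$, define
\[
[f](\theta)=J_f+\frac{\{f(\theta)-f(\theta^*)-J_f\Delta\}\Delta'}{\|\Delta\|^2},\qquad [f](\theta^*)=J_f .
\]
Then $f(\theta)=f(\theta^*)+[f](\theta)\Delta$. The function $[f]$ is continuous; at $\theta^*$ this is the definition of differentiability. Put
\[
A_n=[\nabla\phi_n+\lambda^*\nabla h],\qquad \bar A=[\nabla\phi+\lambda^*\nabla h],\qquad b'=[h],
\]
so that $\bar A(\theta^*)=A$ and $b(\theta^*)=a$. Since $A_n-\bar A=[\nabla\phi_n-\nabla\phi]$, the mean value inequality gives
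\[
\sup_{\cN}\|A_n-\bar A\|\le3\sup_{\cN}\|\nabla^2\phi_n-\nabla^2\phi\|\pto0 .
\]

At $\theta^*$, the continuous functions $\nabla\phi$, $\det\bar A$ and $b'\bar A^{-1}\nabla h$ take the nonzero values $-\lambda^*a$, $\det A$ and $s$. Let $\cU\subset\cN$ be a closed ball about $\theta^*$ on which none of them vanishes. By compactness and uniform convergence, w.p.a.1 none of $\nabla\phi_n$, $\det A_n$ and $b'A_n^{-1}\nabla h$ vanishes on $\cU$. We work on this event, and set $\Gamma_n=0$ outside it.

\paragraph{Step 2: Solving the system.}
Let $\theta\in\cU$, and evaluate $A_n$, $b$ and $\nabla h$ at $\theta$. Since $\nabla\phi_n(\theta)\ne0$, stationarity excludes $\lambda=0$, so \eqref{eq:kkt} amounts to $\lambda>0$, stationarity and $h(\theta)=t$. By the definition of the slopes, the last two conditions read
\[
\xi_n+A_n\Delta+\delta\,\nabla h=0,\qquad b'\Delta=t-c .
\]
Solving the first for $\Delta$ and substituting in the second gives the equivalent pair
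\begin{equation}\label{eq:solved}
\delta=-\frac{b'A_n^{-1}\xi_n+(t-c)}{b'A_n^{-1}\nabla h},\qquad \Delta=-A_n^{-1}(\xi_n+\delta\,\nabla h).
\end{equation}
Let $\Gamma_n(\theta)$ be the matrix of the linear map $(\xi_n,t-c)\mapsto(\Delta,\delta)$ given by \eqref{eq:solved}. It is continuous in $\theta$, which proves (i).

Define $\Gamma$ in the same way, with $\bar A$ in place of $A_n$. Its denominators are bounded away from zero on $\cU$, so uniform convergence of $A_n$ carries over to $\Gamma_n$. Substituting $(A,a,a)$ for $(A_n,b,\nabla h)$ in \eqref{eq:solved} gives the stated value of $\Gamma(\theta^*)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Put $u_n=(\xi_n',c_n-c)'$. By Lemma~\ref{lem:exact}(ii),
\[
\varepsilon_n:=\sup_{\theta\in\cU}\|\Gamma_n(\theta)u_n\|\le O_p(1)\,\|u_n\|\pto0 .
\]

\paragraph{Step 1: Existence.}
W.p.a.1, $\varepsilon_n<\min(r,\lambda^*)$. Adding $\theta^*$ to the first $p$ coordinates of $\Gamma_n(\theta)u_n$ then defines a continuous map of the closed ball $\cU$ into itself. By Brouwer's theorem, every such map has a fixed point. At that point, let $\lambda$ be $\lambda^*$ plus the last coordinate of $\Gamma_n(\theta)u_n$. Then $\lambda>0$, so \eqref{eq:exact} holds with $t=c_n$, and hence so does \eqref{eq:kkt}.

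\paragraph{Step 2: The limit.}
By \eqref{eq:exact}, w.p.a.1 every solution with $\theta\in\cU$ lies within $\varepsilon_n$ of $(\theta^*,\lambda^*)$. Thus $(\hat\theta,\hat\lambda)$ is consistent, and $\Gamma_n(\hat\theta)\pto\Gamma(\theta^*)$. This turns \eqref{eq:exact} into \eqref{eq:linear}. If $c_n-c=o_p(n^{-1/2})$, then $\sqrt n\,u_n\dto(\xi',0)'$ with $\xi\sim N(0,\Sigma_\psi)$. Slutsky's lemma gives
\[
\sqrt n\binom{\hat\theta-\theta^*}{\hat\lambda-\lambda^*}\dto\binom{B_\theta}{B_\lambda}\xi,
\]
which is \eqref{eq:clt}. \qed

\subsection{Proof of Proposition~\ref{prop:global}}\label{pf:global}

The limit \eqref{eq:clt} implies consistency, which gives necessity. For sufficiency, we use the Lagrange multiplier rule: a local minimizer of a $C^1$ function on an open set, subject to one $C^1$ inequality constraint with nonzero gradient, satisfies the KKT conditions with a unique multiplier. Since $\cU$ is interior to $\Theta$ and $\nabla h\ne0$ on $\cU$, a minimizer in $\cU$ solves \eqref{eq:kkt}, and Theorem~\ref{thm:main} applies.

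Let $(\theta^\circ,\lambda^\circ)$ be a solution with $\theta^\circ\in\cU$, which exists w.p.a.1. Under (a), $\hat\theta=\theta^\circ$.

Under (b), $\theta^\circ$ minimizes the convex function $\phi_n+\lambda^\circ h$ on $\Theta$, with $\lambda^\circ>0$ and $h(\theta^\circ)=c$. The minimizers of \eqref{eq:problem} are therefore exactly the minimizers of that function at which $h=c$. Those in $\cU$ solve \eqref{eq:kkt}, so w.p.a.1 they lie within $\varepsilon_n<r$ of $\theta^*$. The set of minimizers is convex, contains $\theta^\circ$ and misses the boundary of $\cU$. Hence it lies in $\cU$.

Under (c), $\phi-\phi(\theta^*)$ is bounded below by a positive constant on the compact set $F\setminus\operatorname{int}\cU$. W.p.a.1, therefore, $\phi_n>\phi_n(\theta^*)$ throughout that set. Since $\theta^*$ is feasible, no minimizer lies there. \qed

\subsection{Proofs of Corollaries~\ref{cor:isp} and \ref{cor:db}}\label{pf:cor}

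Corollary~\ref{cor:isp} follows as in LM. The matrix $S(\theta)$ is constant near $\theta^*$, so the map $ISP$ is differentiable at $(\theta^*,\lambda^*)$ with Jacobian $J$, and the delta method applies to \eqref{eq:clt}.

For Corollary~\ref{cor:db}, the equality $\theta^0=\theta^*+\lambda^*d$ gives
\[
\hat\theta_{\rm db}-\theta^0=(\hat\theta-\theta^*)+\hat d\,(\hat\lambda-\lambda^*)+\lambda^*(\hat d-d).
\]
By \eqref{eq:linear} and $\hat d\pto d$, the right side equals $(B_\theta+dB_\lambda)\xi_n+\lambda^*(\hat d-d)+o_p(n^{-1/2})$. Multiplying by $\sqrt n$ and using the assumed joint limit completes the proof. \qed

\end{document}
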